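# THE MEDIAN IS ASYMPTOTICALLY MINIMAX UNDER GROSS ERRORS AND ATTRACTIVE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies estimation of location from $n$ dependent observations, any $k$ of which may be replaced by an adversary who sees the sample. An estimator is judged by the error bound it guarantees with a given probability. All estimators compete, including those that know the error law and use the time order to detect outliers. The errors are *attractive*: their density is a product of even, unimodal functions of single errors and of pairwise differences. Examples are Gaussian first-order autoregressions with nonnegative coefficient and Gaussian fractionally integrated noise.

If $k/n\to\varepsilon<1/2$ and the empirical distribution of the errors has a continuous, strictly increasing limit $F$, the minimax error tends to $F^{-1}(1/2+\varepsilon)$, and the sample median attains this limit. For stationary attractive Gaussian errors with short memory or power-law long memory, the median also attains the exact second, sampling, term of the minimax error. This requires $k/n$ to be bounded away from $1/2$ and large relative to the standard deviation of the sample mean. Positive correlation cannot replace attractiveness: the median has suboptimal bias for some Gaussian processes all of whose correlations are positive.

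## I. INTRODUCTION

The optimality theory of robust statistics rests on independence. Huber (1964) showed that the median has minimax bias when independent observations from a symmetric unimodal law are contaminated. Huber (1968) found confidence limits that are minimax among all estimators. Both proofs contaminate two parameter values, one observation at a time, until they are hard to tell apart.

This construction is not available for a time series. An altered observation must be plausible in the light of its neighbors, and robust filters and outlier detection methods are designed to exploit that fact. Dependence may therefore reduce the damage that gross errors can do. The question of this paper is whether it does.

The classical results on location under dependence compare estimators within restricted classes. Gastwirth and Rubin (1975) calculate the efficiencies of standard robust estimators. Portnoy (1977, 1979) finds approximately optimal M-estimators under weak dependence, and Beran (1991) treats long memory. Andrews (1988), our starting point, finds optimal weighted M-estimators when the marginal distributions of a Gaussian process are perturbed by $t/\sqrt n$. His calculations show that positive dependence changes the solution very little, and the median is the limiting solution as $t\to\infty$. He gives the variational neighborhoods a gross error interpretation through a coupling of each marginal. This raises two questions. Can the worst marginal perturbations be realized by gross errors at all dates simultaneously, with the remaining observations left intact? And would dependence still matter so little if estimators could use the time order?

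Other work does not settle these questions. Papantoni-Kazakos and Gray (1979), Künsch (1984), and Martin and Yohai (1986) develop qualitative and infinitesimal robustness for time series. Maity and Mitra (2025) and Lovas and Tukora (2026) give error bounds for contaminated Markov and mixing sequences, without exact minimax constants. Liu et al. (2021) show, in a multivariate model, that dependence among coordinates can reduce the minimax error by orders of magnitude.

We consider the model

$$X_j=\theta+U_j,\qquad j=1,\dots,n, \tag{1}$$

in which up to $k$ of the $X_j$ are replaced before the data are seen. The results are as follows.

1. For attractive errors, the minimax error over all estimators lies between two quantiles of one order statistic of the errors (Theorem 1). This holds for every $n$, without normality, stationarity, or mixing. For ergodic errors it gives the same minimax bias as under independence.

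2. Under an additional variance inequality, whatever any estimator guarantees against $k$ gross errors is nearly guaranteed by an order statistic against $k-\Delta$ gross errors, with an explicit $\Delta$ (Theorem 2).

3. For stationary attractive Gaussian errors with short memory or power-law long memory, the median is minimax to second order (Theorem 3). The contamination must dominate the sampling error and be bounded away from one half. Every fixed fraction in $(0,1/2)$ is covered.

4. For a stationary Gaussian process with a spectral density, the median can have minimax bias at a fixed positive fraction only if the generalized least-squares weights are nonnegative in every subsample (Theorem 4).

The first result applies a cluster reflection from statistical mechanics (Edwards and Sokal, 1988; Wolff, 1989; Sheffield, 2005; Cohen-Alloro and Peled, 2017). That device is not new, although we know of no earlier use of it in robust estimation. The second-order results need more. A coupling matches typical samples, whereas a competing estimator may succeed on an arbitrary set of samples. Our main technical step shows that *any* two sets of nonnegligible probability contain a nearly optimally matched pair. For product measures, a related second-order transport problem is studied by Yu (2019).

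Section II defines the problem. Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the Appendix (Section VI).

## II. STATEMENT OF THE PROBLEM

**2.1.** Let $X=\theta\mathbf 1+U$ as in (1), where $\theta\in R$ and $\mathbf 1$ is a vector of ones. Let $H(x,y)$ be the number of coordinates in which $x$ and $y$ differ. The observed vector $Y$ is restricted only by $H(X,Y)\le k$, where $k<n/2$.

**Comment:** Both the dates and the values of the gross errors may depend on $X$. The lower bounds below use this freedom.

**2.2.** An estimator is any Borel function $T:R^n\to R$. Its worst-case error is the random variable¹

$$W(T,\theta)=\sup\{|T(y)-\theta|:\ H(\theta\mathbf 1+U,\,y)\le k\}.$$

For $0<\alpha<1$, the error bound of $T$ and the minimax error are

$$R(T;k,\alpha)=\inf\Big\{r:\ \sup_\theta P[W(T,\theta)>r]\le\alpha\Big\},\qquad R^*(k,\alpha)=\inf_T R(T;k,\alpha). \tag{2}$$

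The estimators in the infimum may depend on $k$, $\alpha$, and the law of $U$.

**2.3.** Let $U_{(1)}\le\dots\le U_{(n)}$ be the ordered errors and $F_n$ their empirical distribution function. For $k<i\le n-k$, the order statistic $Y_{(i)}$ has worst-case error

$$\max\{U_{(i+k)},\,-U_{(i-k)}\}. \tag{3}$$

Let $M$ be the sample median and $m=\lfloor n/2\rfloor+1$. Then

$$W(M,\theta)\le\max\{U_{(m+k)},\,-U_{(n+1-m-k)}\}. \tag{4}$$

**2.4.** The errors are called attractive if they satisfy the following.

**ASSUMPTION A:** $U$ has a density proportional to

$$\exp\Big\{-\sum_{i<j}V_{ij}(u_i-u_j)-\sum_iV_i(u_i)\Big\},$$

where each $V_{ij}$ and $V_i$ is real-valued, even, and nondecreasing on $[0,\infty)$.

**Comments:** (i) Under assumption A, $U$ and $-U$ have the same law. Taking $V_{ij}=0$ gives independent symmetric unimodal errors.

(ii) Let $U\sim N(0,Q^{-1})$ and $q=Q\mathbf 1$. Then

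$$u'Qu=\sum_{i<j}(-Q_{ij})(u_i-u_j)^2+\sum_iq_iu_i^2. \tag{5}$$

Thus assumption A holds if $Q_{ij}\le0$ for $i\ne j$ and $q\ge0$. Equivalently, the regression of each error on the others has nonnegative coefficients with sum at most one.

**2.5.** The next assumption is used when specified. Write $U_{-i}$ for $U$ with its $i$th coordinate deleted.

**ASSUMPTION P:** For some $\kappa\ge1$ and every bounded measurable $G$,

$$\operatorname{Var}G(U)\le\kappa\sum_iE\operatorname{Var}[G(U)\mid U_{-i}].$$

**Comment:** For independent errors this is the Efron–Stein (1981) inequality, with $\kappa=1$. In general it is a spectral gap condition for the Gibbs sampler.

**2.6.** The second-order asymptotic results concern the following processes.

**ASSUMPTION G:** $\{U_j\}$ is stationary Gaussian with mean zero, variance one, and correlations $\rho_j=\int_{-\pi}^{\pi}\cos(j\lambda)f(\lambda)\,d\lambda$, where

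$$\frac1{2\pi f(\lambda)}=g+2\sum_{j\ge1}J_j(1-\cos j\lambda),\qquad g\ge0,\quad J_j\ge0,\quad c\equiv g+2\sum_{j\ge1}J_j<\infty.$$

In addition, one of the following holds:

(S) *Short memory:* $g>0$.

(L) *Power-law long memory:* $g=0$, and $c_1\le j^{1+2d}J_j\le c_2$ for all $j\ge1$, where $0<d<1/2$ and $0<c_1\le c_2<\infty$.

**Comment:** Assumption G implies assumption A for every $n$ (Lemma A-1). Let $s_n$ be the standard deviation of the mean of $U_1,\dots,U_n$. It has exact order $n^{-1/2}$ in case S. In case L, $f(\lambda)$ has exact order $|\lambda|^{-2d}$, and so $s_n$ has exact order $n^{d-1/2}$.

## III. THEORETICAL RESULTS

### A. The Minimax Bias

Let $N(x)$ be the number of positive coordinates of $x$. Changing one coordinate changes $N$ by at most one. Hence the *defect*

$$\Gamma(x,y)=H(x,y)-[N(y)-N(x)]$$

is nonnegative. It satisfies the triangle inequality, and each coordinate contributes 0, 1, or 2 to it. Write $x\preceq y$ if $\Gamma(x,y)=0$. This means that for each $i$, either $x_i=y_i$ or $x_i\le0<y_i$.

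**LEMMA 1:** *Let $X$ have a density proportional to $\exp\{-\sum_{i<j}V_{ij}(x_i-x_j)-\sum_i\tilde V_i(x_i)\}$, with $V_{ij}$ as in assumption A. Suppose that*

$$h_i(u)\equiv\tilde V_i(-u)-\tilde V_i(u)\ge0\qquad\text{for }u>0.$$

*Then a vector $X'$ with the law of $-X$ can be obtained from $X$ by reversing the signs of a random set of positive coordinates.*

*In particular, under assumption A, for each $\delta>0$ there is a coupling of $X^-\sim U-\delta\mathbf 1$ and $X^+\sim U+\delta\mathbf 1$ with $X^-\preceq X^+$.*

**Comments:** (i) This is a form of the cluster reflection in Cohen-Alloro and Peled (2017, Lemma 2.1). We include a proof because the construction is used again.

(ii) In this coupling, $P(X_j^-\ne X_j^+)=P(X_j^+>0)-P(X_j^->0)$. No coupling of the two marginals can make this probability smaller. Thus all $n$ coordinates are maximally coupled at once.

**THEOREM 1:** *Suppose assumption A holds and $\alpha<1/2$. Let $\xi_p$ be the $p$-quantile of $U_{(m+k)}$. Then, for every $n$ and $k<n/2$,*

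$$\xi_{1/2-\alpha}\le R^*(k,\alpha)\le R(M;k,\alpha)\le\xi_{1-\alpha/2}.$$

**COROLLARY 1:** *Suppose assumption A holds for every $n$, and $F_n(x)\to F(x)$ in probability for each $x$, where $F$ is a continuous, strictly increasing distribution function. If $\alpha<1/2$ and $k/n\to\varepsilon<1/2$, then*

$$\lim_{n\to\infty}R^*(k,\alpha)=\lim_{n\to\infty}R(M;k,\alpha)=F^{-1}(1/2+\varepsilon).$$

### B. Reduction to Order Statistics

The bounds of Theorem 1 differ by an amount comparable to the sampling error. To close this gap we must compare sets of small probability.

For $\delta>0$ and $0<\eta<1$, let $D(\delta,\eta)$ be the largest integer $D$ for which there are measurable sets $A^-$ and $A^+$ with

$$P(U\pm\delta\mathbf 1\in A^\pm)>\eta,\qquad \Gamma(x,y)\ge D\quad\text{for all }x\in A^-,\ y\in A^+. \tag{6}$$

**LEMMA 2:** *Suppose $R^*(k,\alpha)<\delta$, $\alpha+2\eta<1$, and $D(\delta,\eta)\le2\Delta$ for an integer $\Delta\le k$. Then some order statistic satisfies*

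$$R(Y_{(i)};\,k-\Delta,\,\alpha+2\eta)\le\delta.$$

To bound $D$, put $X=U+\delta\mathbf 1$ and define

$$w_i=\min\{1,\ V_i(|X_i|+\delta)-V_i(|X_i|-\delta)\},\qquad \pi_i=P\big(X_i>0\ \big|\ |X_i|,X_{-i}\big),$$

$$\omega_\delta(\zeta)=\frac1n\sum_iP(\pi_iw_i<\zeta).$$

**LEMMA 3:** *Under assumptions A and P, $D(\delta,\eta)<2\Delta$ whenever $\Delta>0$ and, for some $\zeta>0$,*

$$6\kappa\left[\frac{e}{\zeta\Delta}+\frac{n\,\omega_\delta(\zeta)}{\Delta^2}\right]<\eta. \tag{7}$$

Lemmas 2 and 3 together give a finite-sample comparison with every estimator.

**THEOREM 2:** *Suppose assumptions A and P hold, $\alpha+2\eta<1$, and the integer $\Delta\in[1,k]$ satisfies (7). If any estimator $T$ has $R(T;k,\alpha)<\delta$, then some order statistic has*

$$R(Y_{(i)};\,k-\Delta,\,\alpha+2\eta)\le\delta.$$

**Comment:** Suppose $\kappa$ is bounded in $n$, and $\omega_\delta(\zeta)\to0$ as $\zeta\to0$ uniformly in $n$. Then (7) permits $\Delta=o(\sqrt n)$ and $\eta=o(1)$. A direct use of concentration would give only $\Delta=O(\sqrt n)$, which is as large as the sampling fluctuation of $N$.

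### C. Second-Order Results for Gaussian Errors

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put

$$b_n=\Phi^{-1}(1/2+k/n).$$

Let $(Z_{1n},Z_{2n})$ be a centered normal pair with the same covariance matrix as $(F_n(b_n),F_n(-b_n))/\phi(b_n)$. Let $a_n$ be the $(1-\alpha)$-quantile of $\max\{-Z_{1n},Z_{2n}\}$.

**LEMMA 4:** *Under assumption G, if $\delta_n/s_n\to\infty$, then $D(\delta_n,\eta)=o(ns_n)$ for each fixed $\eta$.*

**THEOREM 3:** *Suppose assumption G holds, $\alpha\in(0,1)$ is fixed, $\limsup k/n<1/2$, and $k/(ns_n)\to\infty$. Then*

$$R^*(k,\alpha)=b_n+a_n+o(s_n)\qquad\text{and}\qquad R(M;k,\alpha)=R^*(k,\alpha)+o(s_n).$$

**Comments:** (i) The term $a_n$ is $O(s_n)$, and it has exact order $s_n$ when $\alpha<1/2$. The dependence affects the expansion only through this term.

(ii) Let $z=\Phi^{-1}(1-\alpha/2)$. In case L the proof gives $a_n\sim zs_n$. In case S with $k/n\to0$ it gives

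$$a_n\sim z\Big(\frac1n\sum_{j=-\infty}^{\infty}\arcsin\rho_j\Big)^{1/2}. \tag{8}$$

(iii) Without gross errors, equal weighting of the observations is inefficient under long memory (Adenstedt, 1974). Under the conditions of Theorem 3, no weighting improves on the ordinary median at order $s_n$.

(iv) The theorem does not cover $k\sim t\sqrt n$ with $t$ fixed, which is the scale used by Andrews (1988), and its conclusion fails there. For independent normal errors and Huber's function $\psi$ with cutoff $v$, the standard expansion gives

$$\sqrt n\,R\to\frac{2tv+z(E\psi^2)^{1/2}}{2\Phi(v)-1}.$$

This tends to the median's value as $v\downarrow0$ and is strictly smaller for small $v>0$.

### D. A Necessary Condition

For a finite set of dates $S$, let $\Sigma_S$ be the covariance matrix of $(U_j)_{j\in S}$. The generalized least-squares estimator based on these dates has weights proportional to $\Sigma_S^{-1}\mathbf 1$.

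**THEOREM 4:** *Let $\{U_j\}$ be stationary Gaussian with mean zero, variance one, and a spectral density. Suppose $\Sigma_S^{-1}\mathbf 1$ has a negative entry for some $S$. If $k/n\to\varepsilon\in(0,1/2)$, then for every $\alpha\in(0,1)$,*

$$\limsup_{n\to\infty}R^*(k,\alpha)<\Phi^{-1}(1/2+\varepsilon)=\lim_{n\to\infty}R(M;k,\alpha).$$

**Comment:** For such processes, consider all regressions of one error on finitely many others. For the median to have minimax bias, it is necessary that the coefficients always sum to at most one. By Corollary 1, it is sufficient that they also be nonnegative.

## IV. EXAMPLES

Consider a Gaussian autoregression with coefficients $\beta_1\ge\dots\ge\beta_p\ge0$ and $\sum_l\beta_l<1$. Here $J_j$ is proportional to $\beta_j-\sum_l\beta_l\beta_{l+j}\ge0$, so case S of assumption G holds. Table 1 gives the constant in (8) for the first-order process, together with the asymptotic variance of the uncontaminated sample mean.

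**Table 1.** Variance Constants for First-Order Autoregressive Errors

| $\rho_1$ | 0 | 0.3 | 0.5 | 0.7 |
|---|---|---|---|---|
| Minimax constant in (8), $\sum\arcsin\rho_j$ | 1.571 | 2.438 | 3.624 | 6.454 |
| Sample mean, $\sum\rho_j$ | 1.000 | 1.857 | 3.000 | 5.667 |

For fractionally integrated noise with $0<d<1/2$, $1/f$ is proportional to $|1-e^{i\lambda}|^{2d}$. The $J_j$ are positive and asymptotic to a constant times $j^{-1-2d}$, so case L holds.

For a non-Gaussian example, take all $V_i$ equal to an even function $V$ that increases strictly on $[0,\infty)$, such as $\log(1+u^2)$. Theorem 1 applies with any interactions allowed by assumption A. Suppose further that the oscillations of the $V_{ij}$ involving any one date sum to at most $\gamma<1$. Then Dobrushin's condition holds, and assumption P holds with $\kappa=1/(1-\gamma)$ by Wu (2006). Also $\pi_i\ge1/(1+e^\gamma)$, and the marginal densities are bounded by a constant times $e^{-V}$. Hence, for fixed $\delta$, Theorem 2 applies with $\Delta=o(\sqrt n)$.

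Next consider the Gaussian autoregression with coefficients $(1,-1/4)$. Its correlations $\rho_j=(1+0.6j)2^{-j}$, $j\ge0$, are all positive. The regression of $U_2$ on $U_1$ and $U_3$ has coefficients with sum $1.6/1.55>1$. By Theorem 4, the median has suboptimal bias at every fixed fraction in $(0,1/2)$.

Finally, the necessary condition is not sufficient. Every stationary first-order autoregression has positive generalized least-squares weights. But for $0<\varepsilon<1/4$, the median of the averages of disjoint adjacent pairs has limiting error

$$[(1+\rho_1)/2]^{1/2}\,\Phi^{-1}(1/2+2\varepsilon),$$

which tends to zero as $\rho_1\to-1$.

## V. CONCLUSION

For ergodic attractive errors, knowledge of the dependence cannot be used to reduce the worst-case bias caused by gross errors. In the Gaussian models of Theorem 3 it cannot be used to reduce the sampling term either. The median attains both bounds without knowing the dependence, the scale, the confidence level, or the number of gross errors. For Gaussian errors, the sufficient condition concerns regression coefficients, and positive correlations are not enough.

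Two questions are left open. One is the exact boundary between the necessary and sufficient conditions of Section III.D. The other is the minimax bias when the dates of the gross errors are independent of the process.

## VI. APPENDIX

**PROOF OF LEMMA 1:** Given $X=x$, put $u_i=|x_i|$. Independently for each pair $i<j$, join $i$ and $j$ with probability

$$1-\exp\{V_{ij}(x_i-x_j)-V_{ij}(u_i+u_j)\}.$$

This lies in $[0,1)$ and is zero if the signs of $x_i$ and $x_j$ differ. Let $E_1,\dots,E_n$ be standard exponential variables, independent of each other and of everything else. *Mark* $i$ if $x_i>0$ and $E_i\le h_i(u_i)$.

The joint density of $X$, the graph, and the marks is proportional to a product of the following factors:

- for an unjoined pair, $e^{-V_{ij}(u_i+u_j)}$;
- for a joined pair, $[e^{-V_{ij}(u_i-u_j)}-e^{-V_{ij}(u_i+u_j)}]\,1(x_ix_j>0)$;
- for an unmarked date, $e^{-\tilde V_i(-u_i)}$;
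- for a marked date, $[e^{-\tilde V_i(u_i)}-e^{-\tilde V_i(-u_i)}]\,1(x_i>0)$.

The signs enter only through two requirements. They must be constant on each connected component, and positive on each component that contains a mark. Hence reversing the signs on all unmarked components preserves the law of $X$.

Let $X'$ be obtained by reversing the signs on the marked components instead. Then $-X'$ is the vector just described, so $X'$ has the law of $-X$. Only positive coordinates have been changed.

For the last assertion take $\tilde V_i(x)=V_i(x-\delta)$. Then $h_i(u)=V_i(u+\delta)-V_i(u-\delta)\ge0$, and $-(U+\delta\mathbf 1)$ has the law of $U-\delta\mathbf 1$. $\square$

**PROOF OF THEOREM 1 AND COROLLARY 1:** The upper bound follows from (4) and symmetry.

Let $\delta>R(T;k,\alpha)$ and use the coupling of Lemma 1. With probability at least $1-2\alpha$, $T$ is positive at every point within Hamming distance $k$ of $X^+$ and negative at every point within distance $k$ of $X^-$. On this event $H(X^-,X^+)>2k$.

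Put $p=P(U_{(m+k)}\ge\delta)$. By symmetry, each of the events

$$N(X^+)\le m+k-1,\qquad N(X^-)\ge n-m-k+1$$

has probability $p$. When both occur,

$$H(X^-,X^+)=N(X^+)-N(X^-)\le2(m+k-1)-n\le2k.$$

Therefore $2p-1\le2\alpha$, and so $\delta\ge\xi_{1/2-\alpha}$. This proves the theorem.

Under the conditions of the corollary, $U_{(m+k)}\to F^{-1}(1/2+\varepsilon)$ in probability. Both quantiles therefore have this limit. $\square$

**PROOF OF LEMMA 2:** Take $T$ with $R(T;k,\alpha)<\delta$. For each integer $j$, let $B_j$ be the set of error vectors for which $W(T,2j\delta)<\delta$. Then $P(U\in B_j)\ge1-\alpha$.

Let $L^\pm(u)$ be the number of coordinates of $u$ that are at most $\pm\delta$. Let $l_j^+$ be the least integer, and $l_j^-$ the greatest integer, such that

$$P[U\in B_j,\ L^+(U)\le l_j^+]>\eta,\qquad P[U\in B_j,\ L^-(U)\ge l_j^-]>\eta.$$

Both lie in $[0,n]$, and

$$P[L^+(U)\ge l_j^+,\ L^-(U)\le l_j^-]\ge1-\alpha-2\eta. \tag{A.1}$$

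Define

$$A^-=\{u-\delta\mathbf 1:\ u\in B_j,\ L^+(u)\le l_j^+\},\qquad A^+=\{u+\delta\mathbf 1:\ u\in B_{j+1},\ L^-(u)\ge l_{j+1}^-\}.$$

Let $x\in A^-$ and $y\in A^+$. Adding $(2j+1)\delta$ to every coordinate turns them into samples with parameters $2j\delta$ and $2(j+1)\delta$. No point is within Hamming distance $k$ of both samples, since $T$ would there be less than $\delta$ from both parameters. Thus $H(x,y)\ge2k+1$. Also $N(y)-N(x)\le l_j^+-l_{j+1}^-$. The definition of $D$ now gives

$$l_j^+-l_{j+1}^-\ge2k'+1,\qquad\text{where }k'=k-\Delta.$$

Summing over $j=1,\dots,n+1$ and using $l_{n+2}^--l_1^-\ge-n$, we obtain

$$\sum_{j=1}^{n+1}(l_j^+-l_j^-)\ge(n+1)(2k'+1)-n.$$

The summands are integers, so $l_j^+-l_j^-\ge2k'+1$ for some $j$. Put $i=l_j^-+k'+1$. On the event in (A.1), $U_{(i+k')}\le\delta$ and $U_{(i-k')}>-\delta$. The result follows from (3). $\square$

The next two proofs of bounds on $D$ use a common construction. By inner regularity, the sets in (6) may be taken compact. Define

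$$\Lambda(x)=\min_{y\in A^+}\Gamma(x,y). \tag{A.2}$$

This function is Borel, because its sublevel sets are projections of $\sigma$-compact sets. It is zero on $A^+$ and at least $D$ on $A^-$. It satisfies $\Lambda(x)\le\Gamma(x,x')+\Lambda(x')$. In particular, it is nondecreasing for $\preceq$, and it changes by at most 2 when one coordinate changes.

**PROOF OF LEMMA 3:** Suppose $D(\delta,\eta)\ge2\Delta$, and put $G=\min\{1,\Lambda/(2\Delta)\}$. We construct a path between $X^+$ and $X^-$ along which the variance of $G$ stays large. We then show that its variance must be small somewhere on the path.

Use the construction of Lemma 1, with $X=X^+$ and $X'=X^-$. Note that $w_i=\min\{1,h_i(|X_i|)\}$. For $0\le t\le1$, obtain $X^t$ from $X$ by reversing the sign of each coordinate with $X_i>0$ and $E_i\le tw_i$. Every such coordinate is marked, so

$$X^-\preceq X^t\preceq X^+.$$

Hence $G(X^t)$ takes each of the values 0 and 1 with probability at least $\eta$. It follows that

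$$\operatorname{Var}G(X^t)\ge\eta/2\qquad\text{for all }t\in[0,1]. \tag{A.3}$$

Writing the $i$th argument of $G$ first, define

$$\nabla_i=G(|X_i|,X^t_{-i})-G(-|X_i|,X^t_{-i})\in[0,1/\Delta].$$

Given $X$, the positive coordinates are reversed independently, with probabilities $1-e^{-tw_i}$. Differentiation of $p(t)=EG(X^t)$, as in Russo's (1981) formula, gives

$$-p'(t)=\sum_iE[1(X_i>0)\,w_ie^{-tw_i}\nabla_i]\ge e^{-1}\sum_iE[\pi_iw_i\nabla_i]. \tag{A.4}$$

The last step uses the fact that $w_i$ and $E(\nabla_i\mid X)$ are functions of $(|X_i|,X_{-i})$.

We now bound the variance. The Efron–Stein inequality, applied conditionally on $X$, gives

$$E\operatorname{Var}[G(X^t)\mid X]\le\tfrac14\sum_iE\nabla_i^2.$$

Let $\bar G(X)=E[G(X^t)\mid X]$. Fix $i$, and obtain $\tilde X$ by redrawing $X_i$ from its conditional law given $X_{-i}$. Define $\tilde X^t$ and $\tilde\nabla_i$ from $\tilde X$, using the same exponential variables. Then $X^t$ and $\tilde X^t$ can differ only in coordinate $i$.

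By monotonicity, $G(-u,X^t_{-i})\le G(v,X^t_{-i})$ for *all* $u,v>0$. Thus any two of the intervals $[G(-u,X^t_{-i}),\,G(u,X^t_{-i})]$, $u>0$, intersect. Consequently

$$|G(X^t)-G(\tilde X^t)|\le\nabla_i+\tilde\nabla_i.$$

Since $\tilde\nabla_i$ has the law of $\nabla_i$, Jensen's inequality gives

$$E\operatorname{Var}[\bar G(X)\mid X_{-i}]=\tfrac12E[\bar G(X)-\bar G(\tilde X)]^2\le2E\nabla_i^2.$$

Apply assumption P to $\bar G$ and add the two components of the variance. Since $2\kappa+1/4\le3\kappa$,

$$\operatorname{Var}G(X^t)\le3\kappa\sum_iE\nabla_i^2. \tag{A.5}$$

Finally,

$$\nabla_i^2\le\frac{\pi_iw_i\nabla_i}{\zeta\Delta}+\frac{1(\pi_iw_i<\zeta)}{\Delta^2}.$$

Combining this with (A.3)–(A.5) yields

$$\frac\eta2\le3\kappa\left[\frac{-e\,p'(t)}{\zeta\Delta}+\frac{n\,\omega_\delta(\zeta)}{\Delta^2}\right].$$

Integrate over $[0,1]$ and use $p(0)-p(1)\le1$. The result contradicts (7). $\square$

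The next two lemmas record known facts about Gaussian vectors. The first is the random walk representation of the covariance. For the second, see Amit (1996).

**LEMMA A-1:** *Under assumption G, all $\rho_j$ are nonnegative, and they are summable in case S. The inverse covariance matrix $Q$ of $(U_1,\dots,U_n)$ satisfies*

$$-Q_{ij}\ge J_{|i-j|}\quad(i\ne j),\qquad q_i\ge g,\qquad Q_{ii}\le c.$$

**PROOF OF LEMMA A-1:** Consider a random walk on the integers that takes each of the steps $\pm j$ with probability $J_j/c$ and is killed with probability $g/c$. Put $\chi(\lambda)=(2/c)\sum_jJ_j\cos j\lambda$. The expected number of visits to $j$, starting from $i$, is

$$\lim_{r\uparrow1}\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\cos[(i-j)\lambda]}{1-r\chi(\lambda)}\,d\lambda=c\rho_{i-j},$$

by dominated convergence. Hence $\rho_j\ge0$. In case S the expected lifetime is finite, so the $\rho_j$ are summable.

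Observe the walk only when it is in $\{1,\dots,n\}$. This gives a substochastic transition matrix $\Pi$ with the same expected numbers of visits. Therefore $cQ^{-1}=(I-\Pi)^{-1}$, that is, $Q=c(I-\Pi)$. Considering the first step shows that $\Pi_{ij}\ge J_{|i-j|}/c$ and that each row sum of $\Pi$ is at most $1-g/c$. $\square$

**LEMMA A-2:** *Let a Gaussian vector have inverse covariance matrix $Q$, with $Q_{ij}\le0$ for $i\ne j$ and all $q_i>0$. Then it satisfies assumption P with $\kappa=\max_iQ_{ii}/\min_iq_i$.*

**PROOF OF LEMMA A-2:** After centering, write the vector as $Q^{-1/2}Z$ with $Z$ standard normal. Let $v_i$ be the $i$th column of $Q^{1/2}$, normalized to unit length. Conditioning on all coordinates but the $i$th is the same as conditioning on $(I-v_iv_i')Z$.

Identify the Hermite polynomials of degree $r\ge1$ with symmetric $r$-tensors. On these, the conditional expectation acts as $(I-v_iv_i')^{\otimes r}$. As quadratic forms,

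$$\sum_i\big[I-(I-v_iv_i')^{\otimes r}\big]\ge\Big(\sum_iv_iv_i'\Big)\otimes I^{\otimes(r-1)}.$$

Also $\sum_iv_iv_i'\ge Q/\max_iQ_{ii}\ge I/\kappa$, by (5). Summing over the orthogonal degrees $r$ proves the inequality. $\square$

**PROOF OF LEMMA 4, CASE S:** By Lemmas A-1 and A-2, assumptions A and P hold with $V_i(u)=q_iu^2/2$ and $\kappa=c/g$. It remains to bound $\omega_\delta$. Let $\bar\delta=\min\{\delta,1\}$ and $0<r<1$.

Since $w_i\ge\min\{1,2\delta g|X_i|\}$ and $X_i$ is normal with variance one,

$$P(w_i<r\bar\delta)\le r/g.$$

Write $U_i=\hat U_i+\check U_i$, where $\hat U_i=E(U_i\mid U_{-i})$. The two terms are independent centered normal variables with variances at most one. We have

$$\pi_i/(1-\pi_i)=\exp\{2Q_{ii}|X_i|(\delta+\hat U_i)\}.$$

If $\delta+\hat U_i\ge0$, then $\pi_i\ge1/2$. Otherwise $|\delta+\hat U_i|\le|\hat U_i|$ and $|X_i|\le|\hat U_i|+|\check U_i|$. In either case,

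$$2\pi_i\ge\exp\{-3c(\hat U_i^2+\check U_i^2)\}.$$

Comparison with a $\chi^2_2$ variable gives $P(2\pi_i<r)\le r^{1/(6c)}$. Hence, for all $n$ and $\delta$,

$$\omega_\delta(r^2\bar\delta/2)\le r/g+r^{1/(6c)}.$$

Fix $\gamma>0$, and take $\Delta=\gamma\sqrt n$ and $\zeta=r^2\bar\delta_n/2$ in (7). Choose $r$ so small that the second term contributes less than $\eta/2$. The first term tends to zero because $\bar\delta_n\sqrt n\to\infty$. By Lemma 3, $D(\delta_n,\eta)<2\gamma\sqrt n$ for large $n$. Since $\gamma$ is arbitrary, the result follows. $\square$

**PROOF OF LEMMA 4, CASE L:** Here we condition on noisy block averages. This removes most of the low-frequency variation and preserves attractiveness.

Write $\delta=\delta_n$, and fix an integer $K$. For large $n$, divide the dates into $K$ intervals $B$ with lengths between $n/(2K)$ and $2n/K$. Put

$$\tau=\tfrac12c_1(n/K)^{-2d}.$$

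Then $\tau/|B|\le J_{|i-j|}$ for distinct $i,j\in B$.

For $X^\pm\sim U\pm\delta\mathbf 1$, let $O_B^\pm$ be the average of $X^\pm$ over $B$ plus independent $N(0,1/(\tau|B|))$ noise. Let $o^\pm\in R^n$ equal $O_B^\pm$ on each $B$. Given $o^\pm$, the vector $X^\pm$ is Gaussian, with inverse covariance matrix $\tilde Q$ and mean $\mu^\pm$ given by

$$\tilde Q=Q+\sum_B\frac{\tau}{|B|}\mathbf 1_B\mathbf 1_B',\qquad \tilde Q\mu^\pm=\pm\delta q+\tau o^\pm.$$

By Lemma A-1, $\tilde Q$ has nonpositive off-diagonal entries. Its row sums are $q_i+\tau$, and its diagonal entries are at most $c+1$ for large $n$. Thus $\tau\tilde Q^{-1}$ has nonnegative entries and row sums at most one. Since $\mu^\pm\mp\delta\mathbf 1=\tau\tilde Q^{-1}(o^\pm\mp\delta\mathbf 1)$,

$$\max_i|\mu_i^\pm\mp\delta|\le\max_B|O_B^\pm\mp\delta|. \tag{A.6}$$

Put $\gamma_n=\min\{\delta,s_n^{3/4}\}$, and call $o^\pm$ *good* if the right side of (A.6) is at most $\gamma_n$. For fixed $K$, each $O_B^\pm\mp\delta$ has mean zero and variance $O(s_n^2)$. Since $\gamma_n/s_n\to\infty$, the values are good with probability tending to one.

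Take compact sets $A^\pm$ as in (6). For large $n$ we can fix good values $o^+$ and $o^-$ such that

$$P(X^\pm\in A^\pm\mid o^\pm)\ge\eta/2. \tag{A.7}$$

From now on, $X^\pm$ have these two conditional laws. Put $\ell=(\mu^++\mu^-)/2$ and $v=(\mu^+-\mu^-)/2$. Then $|\ell_i|\le\gamma_n$ by (A.6), and

$$\tilde Qv=\delta q+\tau(o^+-o^-)/2\ge0.$$

Lemma 1 therefore applies to $Z\sim N(v,\tilde Q^{-1})$, with $\tilde V_i(x)=(q_i+\tau)x^2/2-(\tilde Qv)_ix$. It gives a coupling $X^+=\ell+Z$, $X^-=\ell+Z'$.

Coordinate $i$ contributes to $\Gamma(X^-,X^+)$ only if its sign is reversed and $0<Z_i\le\gamma_n$. This event has probability

$$P(0<Z_i\le\gamma_n)-P(0<Z_i'\le\gamma_n)=\int_0^{\gamma_n}[f_i(x)-f_i(-x)]\,dx\le(c+1)\gamma_n^2.$$

Here $f_i$ is the density of $Z_i$. It is normal with variance at least $1/\tilde Q_{ii}$, so $|f_i'|\le c+1$. For the function $\Lambda$ in (A.2), it follows that

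$$E\Lambda(X^-)-E\Lambda(X^+)\le E\Gamma(X^-,X^+)\le2(c+1)n\gamma_n^2=o(ns_n).$$

By Lemma A-2, each $\Lambda(X^\pm)$ has variance at most $\sigma^2=(c+1)n/\tau$. Chebyshev's inequality and (A.7) give

$$E\Lambda(X^+)\le\sigma(2/\eta)^{1/2},\qquad E\Lambda(X^-)\ge D-\sigma(2/\eta)^{1/2}.$$

Therefore

$$D\le C\eta^{-1/2}K^{-d}n^{1/2+d}+o(ns_n),$$

where $C$ does not depend on $K$. Since $ns_n$ has exact order $n^{1/2+d}$, the result follows on letting $n\to\infty$ and then $K\to\infty$. $\square$

**PROOF OF THEOREM 3:** It suffices to consider subsequences along which $b_n\to b<\infty$. Note that $b_n/s_n\to\infty$. We first show that, whenever $t_n\to b$,

$$\frac{\big(F_n(t_n)-\Phi(t_n),\ F_n(-t_n)-\Phi(-t_n)\big)}{s_n\phi(b)}\Rightarrow(Z_1,Z_2), \tag{A.8}$$

with convergence of covariances. The limit is a centered normal pair with equal, positive variances.

For any square integrable $h$, the Hermite expansion and $\rho_j\ge0$ give

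$$\operatorname{Var}\Big[n^{-1}\sum_jh(U_j)\Big]\le s_n^2\operatorname{Var}h(U_1).$$

Hence $t_n$ may be replaced by $b$ in (A.8).

In case S, we use the theorem of Breuer and Major (1983): centered sums of a square integrable function of a stationary Gaussian sequence with absolutely summable correlations, divided by $\sqrt n$, are asymptotically normal, and their variances converge. Applied to linear combinations, it gives (A.8). The first Hermite term shows that each limiting variance is at least one, and symmetry shows that they are equal.

In case L, let $\bar U$ be the mean of the errors. The variable $F_n(\pm b)-\Phi(\pm b)+\phi(b)\bar U$ has no linear Hermite term. For every $l$, its variance is therefore at most

$$n^{-2}\sum_{i,j}\rho_{i-j}^2\le(2l+1)/n+s_n^2\sup_{j>l}\rho_j.$$

Since $ns_n^2\to\infty$ and $\rho_j\to0$, the variance is $o(s_n^2)$. Thus (A.8) holds with $Z_1=Z_2\sim N(0,1)$.

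Let $\Psi(x,y)=P(-Z_1\le x,\ Z_2\le y)$. This function is uniformly continuous and symmetric in its arguments. Like every normal distribution function, it is log-concave. Hence

$$\Psi(x-t,x+t)\le\Psi(x,x)\qquad\text{for all }x,t. \tag{A.9}$$

The function $\Psi(x,x)$ increases strictly wherever it is positive. Let $a$ solve $\Psi(a,a)=1-\alpha$. Then $a_n/s_n\to a$.

Fix $x$ and put $\delta_n=b_n+xs_n$, so that

$$\Phi(\pm\delta_n)=\tfrac12\pm\big[k/n+xs_n\phi(b)\big]+o(s_n).$$

Let $k'=k-o(ns_n)$, and write $i=n/2+t\,ns_n\phi(b)$. The convergence of distribution functions in (A.8) is uniform. Therefore, uniformly in $i$,

$$
\begin{aligned}
P[U_{(i+k')}\le\delta_n,\ U_{(i-k')}\ge-\delta_n]
&=P[nF_n(\delta_n)\ge i+k',\ nF_n(-\delta_n)<i-k']\\
&=\Psi(x-t,x+t)+o(1).
\end{aligned}\tag{A.10}
$$

The same calculation for the two indices in (4) gives

$$\limsup\,[R(M;k,\alpha)-b_n]/s_n\le a.$$

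Conversely, suppose $R^*(k,\alpha)<\delta_n$ for infinitely many $n$. Fix $\eta<(1-\alpha)/2$. By Lemma 4, the integer $\Delta=\lceil D(\delta_n,\eta)/2\rceil$ is $o(ns_n)$, and so it is eventually less than $k$. Lemma 2, together with (3), (A.10), and (A.9), gives

$$1-\alpha-2\eta\le\Psi(x,x).$$

Letting $\eta\to0$ shows that $x\ge a$. Hence $\liminf\,[R^*(k,\alpha)-b_n]/s_n\ge a$. Since $R^*(k,\alpha)\le R(M;k,\alpha)$, both assertions follow. $\square$

**PROOF OF THEOREM 4:** The process is ergodic, which gives the limit for the median. We construct a better estimator by the minimum distance method (see Donoho and Liu, 1988).

Let $w=\Sigma_S^{-1}\mathbf 1$. Choose a compact box $C\subset(0,\infty)^S$ of positive volume on which $w'x<0$. Define

$$\tilde N(x)=N(x)-\frac1{|S|}\sum_j1\big[(x_{j+i})_{i\in S}\in C\big],$$

where the sum is over those $j$ with $j+S\subset\{1,\dots,n\}$.

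Changing one coordinate changes $\tilde N$ by at most one. Indeed, it affects at most $|S|$ of the indicators, which settles the case in which $N$ is unchanged. If the coordinate changes from nonpositive to positive, then $N$ rises by one and the indicators can only rise. The reverse change is symmetric.

Put $U_S=(U_j)_{j\in S}$ and

$$\nu(t)=\Phi(t)-|S|^{-1}P(U_S+t\mathbf 1\in C).$$

This function is uniformly continuous. The Glivenko–Cantelli theorem for ergodic sequences, applied to boxes, gives

$$\sup_t|\tilde N(U+t\mathbf 1)/n-\nu(t)|\to0\quad\text{a.s.} \tag{A.11}$$

For $\delta>0$, the ratio of the density of $U_S+\delta\mathbf 1$ to that of $U_S-\delta\mathbf 1$ is $\exp(2\delta w'x)$, which is less than one on $C$. Hence

$$\nu(\delta)-\nu(-\delta)>2\Phi(\delta)-1.$$

By continuity, and because $2\Phi(\delta)-1\to1$, there are $\gamma>0$ and $0<b'<\Phi^{-1}(1/2+\varepsilon)$ such that

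$$\nu(\delta)-\nu(-\delta)>2(\varepsilon+\gamma)\qquad\text{for all }\delta\ge b'. \tag{A.12}$$

Call a number $\vartheta$ *compatible* with $y$ if

$$|\tilde N(y-t\mathbf 1)/n-\nu(\vartheta-t)|\le\varepsilon+\gamma\qquad\text{for all rational }t.$$

If two numbers are compatible with $y$, let $t$ approach their midpoint. Then (A.12) shows that they differ by less than $2b'$. The compatible set is therefore compact. Let $T(y)$ be the average of its least and greatest elements, or zero if it is empty. This is a Borel function of $y$.

By (A.11), with probability tending to one, the true $\theta$ is compatible with every $y$ within Hamming distance $k$ of $\theta\mathbf 1+U$. This event does not depend on $\theta$, and on it $W(T,\theta)\le b'$. $\square$

## NOTES

1. The set of error vectors with $W(T,\theta)>r$ is a projection of a Borel set. It is therefore Lebesgue measurable, and the probabilities in (2) are well defined.
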